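# Joint Aggregate Sampling via Local Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Draw $N$ independent configurations of a spin system and record how often each value occurs at every vertex and edge. Chen, Chen, Liu and Zhang showed that the counts at a *single* vertex can often be generated in time $\widetilde O(N^{1-\delta})$. We ask whether *all* the counts can be generated, with their joint law, at the same cost per vertex. We show that they can, for bounded-degree spin systems that have a perfect marginal sampler with a geometric tail and satisfy a mild nondegeneracy condition.

For the hardcore model throughout the uniqueness regime, this gives running time $\widetilde O(nN^{1-\delta})$ for all $n$ and $N$, with polylogarithmic dependence on the total variation error. The power of $N$ is spent only on estimating means. For the zero-field Ising model in the uniqueness regime, where the means are known, the vertex counts of $N$ samples take time $n\cdot\mathrm{polylog}(nN/\varepsilon)$.

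## 1 Introduction

Let $\mu$ be the Gibbs distribution of a spin system on an $n$-vertex graph, and let $X^{(1)},\dots,X^{(N)}$ be independent samples from $\mu$. The *vertex counts* and *edge counts* of this data set are

$$\#\{i: X^{(i)}_v=c\}\qquad\text{and}\qquad \#\{i: X^{(i)}_u=c,\ X^{(i)}_v=c'\}\quad(uv\in E).$$

They are the sufficient statistics of the model. The exchange algorithm for Bayesian inference [MGM06], for example, uses a simulated data set only through these counts. There are two natural sampling tasks.

- **Aggregate marginal sampling:** Generate the counts at one given vertex.
- **Joint aggregate sampling:** Generate all the counts, with their joint law.

Chen, Chen, Liu and Zhang [CCLZ26] introduced the first task and used it for subquadratic approximate counting. They solve it in time $\widetilde O(N^{1-\delta})$ by simulating $N$ runs of a perfect marginal sampler in one batch.

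When $N=1$, the second task reduces to the first: sample a vertex, pin it, and continue. This reduction fails for larger $N$, because conditioning on a count makes the $N$ samples dependent. Batching the samplers of $k$ vertices together does not help for large $k$ either. Once $k\gg\log N$, the $N$ runs have distinct outcomes and nothing is saved.

A Gaussian approximation also fails in high dimension. Already for $n$ independent biased coins, the sum of the cubes of the standardized counts has mean of order $n/\sqrt N$ and standard deviation of order $\sqrt n$. This statistic separates the counts from a rounded Gaussian when $1\ll N\ll n$. We therefore ask:

> *Can the counts at all $n$ vertices be generated jointly for $n$ times the price of one?*

### 1.1 Main Results

We answer this question affirmatively, up to polylogarithmic factors. Throughout, $\varepsilon$ is the permitted total variation error, and $\widetilde O$ hides powers of $\log(nN/\varepsilon)$.

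Our first example is the hardcore model, which gives an independent set $X$ weight $\lambda^{|X|}$. Its uniqueness threshold on graphs of maximum degree $\Delta$ is $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$.

**Theorem 1.1** (see Corollary 4.3). *Fix $\Delta\ge3$ and $0<\lambda<\lambda_c(\Delta)$. There is $\delta>0$ such that, on every $n$-vertex graph of maximum degree $\Delta$ and for every $N$, the sum $X^{(1)}+\dots+X^{(N)}\in\mathbb Z^V$ of $N$ independent hardcore samples can be sampled within total variation distance $\varepsilon$ in expected time $\widetilde O(nN^{1-\delta})$.*

The best previous bound we know for general $n$ and $N$ is $O(nN)$, obtained by generating every configuration [LWYZ26]. When the marginals are known, the dependence on $N$ becomes polylogarithmic.

**Theorem 1.2** (see Corollary 4.3). *Fix $\Delta\ge 3$ and $\frac{\Delta-2}{\Delta}<\beta<\frac{\Delta}{\Delta-2}$. For the zero-field Ising model with edge activity $\beta$ on graphs of maximum degree $\Delta$, the vertex counts of $N$ independent samples can be sampled within total variation distance $\varepsilon$ in expected time $n\cdot\mathrm{polylog}(nN/\varepsilon)$.*

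For instance, $N=2^n$ and $\varepsilon=2^{-n}$ require only polynomially many operations. Both theorems follow from one black-box reduction.

**Theorem 1.3** (Informal version of Theorem 3.1). *Suppose a nondegenerate bounded-degree spin system has a perfect marginal sampler with a geometric tail. Then its counts can be revealed one at a time, in any adaptive order, with the correct joint law up to error $\varepsilon$. Each count costs $\widetilde O(1)$ time and $\widetilde O(1)$ unconditioned calls to a one-dimensional aggregate sampler with batch size $\widetilde O(N)$. If the means are known, no such calls are needed.*

**Remark 1.4.** The factor $N^{1-\delta}$ in Theorem 1.1 cannot become $\mathrm{polylog}(N)$ unless $\#\mathsf P$-hard problems have randomized polynomial-time algorithms. With $N=2^{O(n)}$, the counts give the marginals accurately enough to count independent sets exactly by self-reduction. This is $\#\mathsf P$-hard for $\Delta=3$ [Gre00], although $1<\lambda_c(3)$.

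Our sampler is approximate, whereas the one-vertex sampler of [CCLZ26] is perfect. We leave open whether the error can be removed at the same cost. We have not optimized the polylogarithmic factors, which are large.

### 1.2 Technical Overview

#### 1.2.1 Stretching a Few Samples

Take $K=\widetilde O(1)$ samples and stretch their centered sum by $h=\sqrt{N/K}$. The result has exactly the covariance of the true counts, even though this covariance is unknown to us. Its higher cumulants are wrong, by about $K^{-1/2}$ per coordinate in standardized units. Since $K$ can be far smaller than $n$, these errors must be corrected.

To make room for a correction, we identify spins that behave as independent coins given everything else, and replace them by their conditional means. This lowers the covariance by a diagonal matrix. We restore the missing variance with independent noise of scale $\sqrt N$ in each coordinate.

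#### 1.2.2 Hiding a Deconvolution in the Noise

We then alter the law of the noise so that it cancels the wrong cumulants. On the Fourier side, this multiplies the noise by $e^{H}$, where $H$ is a difference of cumulant series. Such an operation generally produces a signed measure.

Here the terms of $H$ involving any one coordinate are small. We also choose the noise so that all its derivatives are bounded pointwise by its density. An induction over coordinates then shows that the altered noise is a probability distribution. Read as a recursive algorithm, the same induction is a subcritical branching process that estimates its conditional probabilities without bias.

This algorithm never computes $H$. It needs only random monomials whose expectation is the relevant part of $H$. We obtain them by running the perfect marginal sampler under sparse random pinnings. Only the linear terms of $H$ require high precision, and only they use the aggregate sampler.

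### 1.3 Prior Work

**On Aggregate Sampling.** The closest work is [CCLZ26], which followed the first subquadratic counting algorithms for spin systems [AFFGW25]. Our query model is that of local access to huge random objects [GGN10, BRY20]. Sample amplification [AGSV20] also produces a larger data set from a smaller one, but for an unknown distribution.

**On Perfect Marginal Samplers.** Anand and Jerrum [AJ22] introduced the recursive samplers on which this line of work is based; see also [FGWWY23, LWY26]. Davies and Tan [DT26] and Liu, Wang, Yin and Zhou [LWYZ26] obtained constant expected time throughout the uniqueness regime. We need a tail bound, so the appendix gives a short version of the Davies–Tan construction. We claim no novelty for that sampler.

**On Signed Expansions.** Correcting a density by an exponential of cumulant differences is the idea behind Edgeworth expansions [BR76]. Our induction resembles Dobrushin's proof of convergence of the cluster expansion [Dob96], and our random pinnings are an Edwards–Sokal representation [ES88]. Rejection sampling from unbiased estimates is standard [ŁKPR11]. Sampling monomials from a signed series also appears in work on quantum Gibbs states [BLMT24].

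## 2 Preliminaries

### 2.1 Notations

We write $\partial v$ for the neighbors of $v$ and $U_v=\partial v\cup\{v\}$. A *pattern* at $v$ is an assignment to $U_v$. The law $\mathrm{Geo}(\zeta)$ gives mass $(1-\zeta)\zeta^j$ to each integer $j\ge0$.

Implicit constants may depend on the fixed parameters introduced below, but not on $n$, $N$ or $\varepsilon\in(0,1)$. We put
$$L=\lceil C_*\log(2nN/\varepsilon)\rceil$$
for a sufficiently large constant $C_*$. Real arithmetic (including rounding and elementary functions), a coin flip of computed bias, and a dictionary operation each have unit cost.

For a function $f$ on $\mathbb Z_m^I$, let $\hat f(\theta)=\sum_s f(s)e^{i\langle\theta,s\rangle}$, where each $\theta_a\in\frac{2\pi}{m}\mathbb Z\cap(-\pi,\pi]$. Fourier inversion gives $\|f\|_1\le\sum_\theta|\hat f(\theta)|$.

### 2.2 Models

**Spin systems.** Fix $q$ and $\Delta$. On a graph $G=(V,E)$ of maximum degree $\Delta$, let
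$$\mu(X)\propto\prod_{v\in V}\lambda_v(X_v)\prod_{uv\in E}A_{uv}(X_u,X_v),\qquad X\in\{0,\dots,q-1\}^V.$$
All vertex weights and all nonzero edge weights lie in a fixed compact subset of $(0,\infty)$. We assume that the system is *permissive*: every assignment to $\partial v$ is compatible with some spin at $v$. A pinning is then feasible exactly when it contains no edge of weight zero. We write $\mu^\tau$ for $\mu$ conditioned on a feasible pinning $\tau$.

If $\xi$ is an assignment to a set $U$ and $\tau\cup\xi$ is feasible, then
$$\mu^\tau(\xi)\ge e^{-O(|U|)}.\tag{1}$$
To see this, overwrite a configuration by $\xi$, erase the unpinned neighbors of $U$, and refill them greedily. This map is at most $e^{O(|U|)}$-to-one and loses at most a factor $e^{O(|U|)}$ in weight.

**Local statistics.** A family of *local statistics* $\phi=(\phi_a)_{a\in I}$ attaches each index $a$ to a vertex $v_a$, with $O(1)$ indices per vertex. Each $\phi_a$ is an explicit function of the pattern at $v_a$, and $|\phi_a|=O(1)$. The following is our nondegeneracy condition.

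**Definition 2.1.** A family of integer-valued local statistics *has toggles* if for every $a$ we are given an assignment $\tau_a$ to $\partial v_a$ and spins $c_a,c_a'$ with the following properties.

- Both extensions of $\tau_a$, by $c_a$ and by $c_a'$ at $v_a$, are feasible.
- In any configuration that agrees with $\tau_a$, changing $v_a$ from $c_a$ to $c_a'$ increases $\phi_a$ by one and leaves every other statistic unchanged.

### 2.3 Computational tasks

**Definition 2.2.** A *perfect marginal sampler with a geometric tail* receives a vertex $v$ and oracle access to the spin system and to a feasible pinning $\tau$. It outputs an exact sample of $X_v$ under $\mu^\tau$. Each step makes $O(1)$ oracle queries and one random choice among $O(1)$ options, and step $j$ takes $\mathrm{poly}(j)$ time. On every input, the probability of taking more than $j$ steps is $O(e^{-cj})$ for a constant $c>0$.

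Sampling the vertices of $U_v$ in turn gives a *pattern sampler* with the same properties.

An *aggregate call* of size $N'$ at index $a$ returns the sum of $N'$ fresh independent copies of $\phi_a(X)$, where $X\sim\mu$. The batch simulation theorem of [CCLZ26], applied to the pattern sampler, gives the following.

**Lemma 2.3** ([CCLZ26, Theorem 1.6 and Section 4.2]). *Given a sampler as in Definition 2.2, an aggregate call of size $N'$ can be answered exactly in expected time $(N')^{1-\delta}\,\mathrm{polylog}(N')$, for a constant $\delta>0$.*

### 2.4 Monomial samplers

Let $f=\sum_k f_kt^k$ be a real formal power series in $t=(t_a)_{a\in I}$. Write $|k|=\sum_a k_a$ and $\|f\|_r=\sum_k|f_k|r^{|k|}$. This norm is submultiplicative. Let $f^{a}$ be the sum of the monomials of $f$ that contain $t_a$. Let $f_W$ be obtained by setting $t_a=0$ for all $a\notin W$.

**Definition 2.4.** A *monomial sampler* for $f$ at radius $r$ returns a random weight $w\in\mathbb R$ and exponent $k$ such that
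$$\mathbb E\big[w\,\mathbf 1\{k=j\}\big]=f_j\,r^{|j|}\quad\text{for every }j.$$
Its *size* is $(\mathbb E|w|^L)^{1/L}$, and the *degree* of its output is $|k|$.

The size is at least $\|f\|_r$. For a constant series, a monomial sampler is just an unbiased estimator. We use three immediate rules.

- **Products.** Multiply independent weights and add the exponents. Sizes multiply.
- **Sums.** To sample from a finite or countable sum, choose term $j$ with probability $\pi_j$ and divide its weight by $\pi_j$. The size is at most $\sup_j(\text{size of term }j)/\pi_j$.
- **Filters.** To delete a set of monomials, return weight zero when one of them occurs. The size does not increase.

In particular, if $f$ has size at most $\zeta<1$, then choosing the power from $\mathrm{Geo}(\zeta)$ gives samplers for $e^f$ and $1/(1+f)$ of size at most $1/(1-\zeta)$.

## 3 Black-box reduction for joint aggregate sampling

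This section proves the following theorem.

**Theorem 3.1.** *Let $\mu$ have a perfect marginal sampler with a geometric tail, and let $\phi$ be a family of local statistics with toggles. Let $S=\sum_{i=1}^N\phi(X^{(i)})$ for independent $X^{(i)}\sim\mu$. There is an algorithm answering adaptively chosen queries $a\in I$ with these guarantees.*

1. *The full transcript is within total variation distance $\varepsilon$ of the transcript in which each query $a$ is answered by $S_a$.*
2. *In expectation, each query takes $\widetilde O(1)$ time and $\widetilde O(1)$ aggregate calls of size $\widetilde O(N)$. By Lemma 2.3, its total expected cost is $\widetilde O(N^{1-\delta})$.*
3. *If the means $\alpha_a=\mathbb E\phi_a$ are given, no aggregate calls are made.*

Set
$$K=L^{25},\qquad h=\sqrt{N/K},\qquad m=\lceil L\sqrt N\rceil,\qquad \theta_0=\frac{L}{\sqrt N},\qquad r=\frac{L^3}{\sqrt N}.$$
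A configuration can be revealed on demand by calling the marginal sampler with the previously revealed spins as the pinning. If $N\le K$, we do this for all $N$ configurations. From now on, assume $N>K$.

Since $S$ is concentrated, it suffices to sample it modulo $m$. We will discard its high frequencies using the signed kernel $\kappa$ on $\mathbb Z_m$ defined by
$$\hat\kappa(0)=1,\qquad \hat\kappa(\theta)=1-e^{-L}\ \text{ for }0<|\theta|\le\theta_0,\qquad \hat\kappa(\theta)=0\ \text{ otherwise}.$$

A *labelled configuration* is a sample $X\sim\mu$ together with an independent uniform label in $\{\bot\}\cup\{a:v_a=v\}$ at each vertex $v$. We treat a label as part of the spin. The marginal sampler extends to labelled configurations in the obvious way.

**Lemma 3.2** (splitting off noise). *There are local statistics $\phi^\circ$ of a labelled configuration, a constant $d_{\min}>0$, and numbers $d_a\ge d_{\min}$ such that*
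$$\mathbb E\phi^\circ=\mathbb E\phi,\qquad \mathrm{Cov}(\phi)=\mathrm{Cov}(\phi^\circ)+\mathrm{diag}(d_a).$$
*Each $d_a$ is the mean of an explicit $[0,1]$-valued local statistic. Moreover, the law $P$ of $S\bmod m$ satisfies $\|P*\kappa^{\otimes I}-P\|_1=O(nme^{-L})$.*

Given a center $y_a\in\mathbb R$ and a variance $\sigma_a^2\in[d_{\min}N,N]$, define the *masks*
$$b_{a,k}(s)=\frac1m\sum_{|\theta|\le\theta_0}(i\theta)^k\,\hat\kappa(\theta)\,e^{i\theta(y_a-s)-\sigma_a^2\theta^2/2},\qquad k\ge0,\quad s\in\mathbb Z_m.\tag{2}$$
They are real, and $\sum_s b_{a,k}(s)=\mathbf 1\{k=0\}$.

**Lemma 3.3** (masks). *The function $b_{a,0}$ is a strictly positive probability distribution, and $|b_{a,k}(s)|\le(r/2)^k\,b_{a,0}(s)$ for all $k$ and $s$. One can evaluate a mask, or sample from $b_{a,0}$, in time $\widetilde O(1)$.*

For a series $f$ in the variables $W\subseteq I$ with $\|f\|_r<\infty$, define a function on $\mathbb Z_m^W$ by
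$$f[b](s)=\sum_k f_k\prod_{a\in W}b_{a,k_a}(s_a).$$

**Lemma 3.4** (local deconvolution). *Let $H$ be a series with constant term zero. Suppose that every $H^a$ has a monomial sampler at radius $r$, of size at most $1/24$ and expected degree at most $2$. Then $\nu=e^H[b]$ is a probability distribution on $\mathbb Z_m^I$.*

*Its coordinates can be drawn in any adaptive order, each within total variation distance $O(2^{-L})$ of its conditional law. In expectation, a coordinate takes $\widetilde O(1)$ time and $\widetilde O(1)$ monomial samples. Only the masks and samplers of the current and earlier coordinates are used. The cost bound holds even if the size condition fails.*

**Lemma 3.5** (cumulants). *Let $\psi(t)=\log\mathbb E e^{\langle t,\phi\rangle}$ for any family $\phi$ of local statistics of a labelled configuration. Every $\psi^a$ has a monomial sampler at a radius $r_0=\Theta(1/L)$, with size at most $1$, expected degree at most $2$, and expected time $O(1)$.*

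These lemmas are proved in Sections 3.1–3.4.

We now give the algorithm. Let $\psi$ and $\psi^\circ$ be the cumulant series of $\phi$ and $\phi^\circ$. The algorithm maintains $K$ independent labelled configurations $Y^{(1)},\dots,Y^{(K)}$, revealed on demand. A repeated query receives its stored answer. A new query $a$ is handled as follows.

- **Step-1.** Compute a pilot estimate $\alpha_a^*$ of $\alpha_a$ from one aggregate call of size $NL^8$. If the means are given, set $\alpha_a^*=\alpha_a$. Compute a pilot estimate $d_a^*$ of $d_a$ from $L^{14}$ fresh patterns, raising it to $d_{\min}$ if necessary.
- **Step-2.** Define the masks at $a$ using
$$y_a=(N-Kh)\alpha_a^*+h\sum_{j=1}^K\phi_a^\circ(Y^{(j)}),\qquad \sigma_a^2=Nd_a^*.$$
- **Step-3.** Draw $s_a\in\mathbb Z_m$ by Lemma 3.4, with
$$H(t)=N\psi(t)-K\psi^\circ(ht)-(N-Kh)\langle\alpha^*,t\rangle-\frac12\sum_{a'}\sigma_{a'}^2t_{a'}^2.\tag{3}$$
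- **Step-4.** Return the integer congruent to $s_a$ modulo $m$ that is nearest to $N\alpha_a^*$.

*Proof of Theorem 3.1.* For the analysis, regard all pilot estimates and all $Y^{(j)}$ as drawn in advance. By Hoeffding's inequality, except with probability $O(ne^{-L})$,
$$|\alpha_a^*-\alpha_a|=O\big(N^{-1/2}L^{-7/2}\big),\qquad |d_a^*-d_a|=O\big(L^{-13/2}\big)\qquad\text{for all }a.\tag{4}$$
Fix pilot estimates satisfying (4).

*Monomial samplers for $H$.* Since $Kh^2=N$, Lemma 3.2 shows that all off-diagonal quadratic terms in (3) cancel. Writing $f_{\ge3}$ for the terms of degree at least three, we obtain
$$H^a=(N-Kh)(\alpha_a-\alpha_a^*)t_a+\frac N2(d_a-d_a^*)t_a^2+N\psi^a_{\ge3}(t)-K(\psi^\circ)^a_{\ge3}(ht).$$

For the first two terms, replace $\alpha_a$ and $d_a$ by fresh empirical means with the sample sizes of Step-1. These estimates are unbiased. By Hoeffding's inequality, the $L$-th moment norms of their errors obey the bounds in (4). Since $0\le N-Kh\le N$, the two sizes are
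$$O\big(Nr\cdot N^{-1/2}L^{-7/2}\big)=O(L^{-1/2}),\qquad O\big(Nr^2L^{-13/2}\big)=O(L^{-1/2}).$$
If the means are given, the first term is zero and needs no aggregate call.

For the last term, use Lemma 3.5, filter out degrees below three, and multiply the weight by $-K(hr/r_0)^{|k|}$. We have $hr/r_0=O(L^4/\sqrt K)\le1$, so the size is at most
$$K(hr/r_0)^3=O(L^{12}/\sqrt K)=O(L^{-1/2}).$$
Likewise, the third term has size $O(L^{12}/\sqrt N)=O(L^{-1/2})$.

Choosing one of the four terms uniformly gives size at most $1/24$ and expected degree at most $2$. Thus Lemma 3.4 applies. Its cost bound does not depend on (4), which proves items 2 and 3.

*The output law.* Suppose first that Step-3 uses the exact conditional laws of $\nu$. The transcript is then that of querying a single vector $s\sim\nu$. By (2), if all $|\theta_a|\le\theta_0$, then
$$\hat\nu(\theta)=e^{H(i\theta)}\prod_a\hat\kappa(\theta_a)\,e^{i\theta_ay_a-\sigma_a^2\theta_a^2/2},$$
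and otherwise $\hat\nu(\theta)=0$. All the series converge absolutely here, since $\theta_0\le r\le hr\le r_0$. Averaging over the $Y^{(j)}$ gives
$$\mathbb E e^{i\langle\theta,y\rangle}=\exp\big(i(N-Kh)\langle\alpha^*,\theta\rangle+K\psi^\circ(ih\theta)\big).$$
Together with (3), this yields
$$\mathbb E\hat\nu(\theta)=e^{N\psi(i\theta)}\prod_a\hat\kappa(\theta_a)=\hat P(\theta)\prod_a\hat\kappa(\theta_a).$$
At the remaining frequencies the first and last expressions both vanish. Hence $s$ has law exactly $P*\kappa^{\otimes I}$, which is within $O(nme^{-L})$ of $P$ by Lemma 3.2.

By (4) and Hoeffding's inequality, the true vector satisfies $|S_a-N\alpha_a^*|<m/2$ for all $a$, except with probability $O(ne^{-L})$. On this event, Step-4 recovers $S$ from $S\bmod m$. Finally, the inexact draws in Step-3 add an error of $O(n2^{-L})$. The total error is $O(nm2^{-L})\le\varepsilon$. ∎

### 3.1 Splitting off independent noise

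*Proof of Lemma 3.2.* Call an index $a$ *open* if $v_a$ has label $a$ and a spin in $\{c_a,c_a'\}$, while its neighbors have label $\bot$ and spins $\tau_a$. Let $O_a$ indicate this event, and let $B_a=\mathbf 1\{X_{v_a}=c_a'\}$.

The vertices of the open indices form an independent set. Switching any of them between its two toggle spins does not change which indices are open. Let $\mathcal F$ record the labels, the open indices, and the spins of all other vertices. Given $\mathcal F$, the bits $B_a$ of the open indices are independent, by the Markov property. Their means $p_a$ are determined by the local weights and are bounded away from $0$ and $1$.

By Definition 2.1, $\phi_a-O_aB_a$ is the value of $\phi_a$ when every open toggle is switched off. It is therefore $\mathcal F$-measurable. Define
$$\phi_a^\circ=\mathbb E[\phi_a\mid\mathcal F]=\phi_a-O_a(B_a-p_a),\qquad d_a=p_a(1-p_a)\,\mathbb EO_a.$$
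The mean identity is immediate, and the covariance identity is the law of total covariance. By (1), the index $a$ is open with probability at least a constant $c_0>0$, even given all spins and labels at distance at least three from $v_a$. In particular, $d_a\ge d_{\min}$.

For the last claim, label all $N$ samples and condition on $\mathcal F$ in each. Let $F_a$ be the number of samples in which $a$ is open. The coordinates of $S\bmod m$ are now independent, and the law $P_a$ of coordinate $a$ is a shift of $\mathrm{Bin}(F_a,p_a)$ modulo $m$. Put $e_a=\|P_a*\kappa-P_a\|_1$. Expanding the tensor product gives
$$\|P*\kappa^{\otimes I}-P\|_1\le\mathbb E\prod_a(1+e_a)-1.$$

We have $e_a\le\sum_\theta|\hat P_a(\theta)|\,|1-\hat\kappa(\theta)|\le m$, and
$$|\hat P_a(\theta)|\le\exp\big(-2F_a\,p_a(1-p_a)\sin^2(\theta/2)\big).$$
Call $a$ *bad* if $F_a<c_0N/2$. If $a$ is not bad, then $e_a\le m(e^{-L}+e^{-\Omega(L^2)})\le2me^{-L}$.

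Every $J\subseteq I$ contains $\Omega(|J|)$ indices whose vertices are pairwise at distance at least four. Their indicators $O_a$, over all $N$ samples, dominate independent Bernoulli variables of mean $c_0$. The Chernoff bound gives $\Pr[\text{all of }J\text{ is bad}]\le e^{-\Omega(N|J|)}$. Therefore
$$\mathbb E\prod_a(1+e_a)\le(1+2me^{-L})^{|I|}\big(1+me^{-\Omega(N)}\big)^{|I|}=1+O(nme^{-L}).\qquad∎$$

### 3.2 Pointwise bounds for the masks

*Proof of Lemma 3.3.* Drop the index $a$. Formula (2) defines $b_0$ as an entire function of $s$, and $b_k=(-d/ds)^kb_0$. Let $\varphi_\sigma$ be the centered Gaussian density of variance $\sigma^2$, and put
$$g(s)=\sum_{j\in\mathbb Z}\varphi_\sigma(s-y+jm).$$
Since $\sigma\theta_0=\Theta(L)$, Poisson summation gives
$$b_0(s)=\frac{e^{-L}}m+(1-e^{-L})g(s)+\mathrm{err}(s),\qquad|\mathrm{err}(s)|\le e^{-\Omega(L^2)},$$
whenever $|\mathrm{Im}\,s|\le\sigma/L$. Also $e^{-L}/m\ge e^{-2L}$. Hence, for real $s$,
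$$b_0(s)\ge\tfrac12\big(g(s)+e^{-L}/m\big)\ge e^{-3L}.$$

Let $z$ be complex with $|z|\le\sigma/L$. For real $x$,
$$|\varphi_\sigma(x+z)|\le\varphi_\sigma(x)\,e^{1+|x|/(L\sigma)}.$$
Split the sum defining $g$ according to whether $|s-y+jm|\le L\sigma$. This gives $|g(s+z)|\le e^2g(s)+e^{-\Omega(L^2)}$, and so $|b_0(s+z)|\le15\,b_0(s)$.

For $1\le k\le L$, Cauchy's estimate now gives
$$|b_k(s)|\le15\,k!\,(L/\sigma)^k\,b_0(s)\le(15L^2/\sigma)^k\,b_0(s).$$
For $k>L$, formula (2) gives directly
$$|b_k(s)|\le\theta_0^k\le(e^3\theta_0)^k\,b_0(s).$$
Both bounds are at most $(r/2)^kb_0(s)$.

The sum in (2) has $O(L^2)$ terms. The cumulative sums of $b_0$ are therefore sums of $O(L^2)$ geometric progressions, and binary search samples from $b_0$ in time $\widetilde O(1)$. ∎

### 3.3 Sampling the corrected noise

*Proof of Lemma 3.4.* For $W\subseteq I$, let $\nu_W=e^{H_W}[b]$. This is well defined because $\|H\|_r\le\sum_a\|H^a\|_r<\infty$. We have $\nu_\varnothing=1$ and $\sum_{s_a}\nu_W=\nu_{W-a}$, since summing over $s_a$ removes every monomial containing $t_a$.

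*Positivity.* Fix $s$. We prove by induction on $|W|$ that $\nu_W(s)>0$, and that for every exponent $k$ supported on $W$ the ratio
$$R_W(k)=\frac{(t^ke^{H_W})[b](s)}{r^{|k|}\,\nu_W(s)}$$
satisfies $|R_W(k)|\le1$. Note that $R_W(0)=1$.

Take $a\in W$. Then $H_W=H^a_W+H_{W-a}$. Write
$$e^{H_W^a}=\sum_jc_j(t/r)^j,\qquad \omega(l)=\frac{b_{a,l}(s_a)}{r^l\,b_{a,0}(s_a)}.$$
Here $c_0=1$, $\sum_{j\ne0}|c_j|\le e^{1/24}-1$, and $|\omega(l)|\le2^{-l}$. Define
$$\Phi(k)=\sum_jc_j\,\omega(k_a+j_a)\,R_{W-a}\big((k+j)_{-a}\big),\tag{5}$$
where the subscript $-a$ deletes coordinate $a$. Expanding $t^ke^{H_W^a}e^{H_{W-a}}$ gives
$$(t^ke^{H_W})[b]=r^{|k|}\,\nu_{W-a}\,b_{a,0}\,\Phi(k).\tag{6}$$

By induction, $|\Phi(0)-1|\le e^{1/24}-1<1/20$. Taking $k=0$ in (6) shows that $\nu_W>0$. For $k\ne0$, choose $a$ with $k_a\ge1$. Then $|\Phi(k)|\le e^{1/24}/2$, and
$$R_W(k)=\Phi(k)/\Phi(0)\tag{7}$$
has absolute value at most one. This completes the induction. Thus $\nu$ is a probability distribution with marginals $\nu_W$.

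*An unbiased estimator.* By the same induction, we construct an estimator of $R_W(k)$ of size at most one. For $k=0$, return $1$. Otherwise choose $a$ with $k_a\ge1$, put $\zeta=1/12$, and proceed as follows.

1. To estimate $\Phi(k)$, draw a monomial $(w,j)$ from $e^{H_W^a}$, choosing the power of $H_W^a$ from $\mathrm{Geo}(\zeta)$. Multiply $w\,\omega(k_a+j_a)$ by a fresh estimate of the ratio in (5). The size is at most $1/(2(1-\zeta))$.
2. To estimate $\Phi(0)-1$, do the same with $k=0$ and with $e^{H_W^a}-1$, choosing the power from $1+\mathrm{Geo}(\zeta)$. The size is at most $\frac1{24(1-\zeta)}\le\zeta$.
3. Estimate $1/\Phi(0)$ by its geometric series, using a $\mathrm{Geo}(\zeta)$ number of independent copies of estimator 2. The size is at most $1/(1-\zeta)$.

Return the product of independent copies of estimators 1 and 3. It is unbiased by (7), and its size is at most $\frac12(1-\zeta)^{-2}<1$.

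Excluding its recursive calls, one invocation draws in expectation
$$\frac\zeta{1-\zeta}+\frac\zeta{(1-\zeta)^2}\le\frac14$$
monomials of $H^a$. Their expected total degree is at most $1/2$. The exponents passed to recursive calls therefore have expected total degree at most $|k|-1+\frac12$. Induction on $|W|$ bounds the expected number of invocations with nonzero exponent by $2|k|$. This argument uses no bound on the weights. Exponents are stored sparsely and updated in place.

*Drawing a coordinate.* Let $W-a$ be the set of coordinates already drawn. By (6), the conditional law of $s_a$ is $b_{a,0}\Phi(0)$. Propose $s_a\sim b_{a,0}$ and run estimator 2, obtaining $D$. Clip $D$ to $[-1,1]$, and accept with probability $(1+D_{\mathrm{clipped}})/2$.

Clipping changes the expectation by at most
$$\mathbb E\big[|D|\,\mathbf 1\{|D|>1\}\big]\le\mathbb E|D|^L\le12^{-L}.$$
So each trial is within $12^{-L}$ of an exact rejection trial, which succeeds with probability $1/2$. Stop after $L$ trials, returning an arbitrary value if all are rejected. The error is $O(2^{-L})$, and the cost is as claimed. ∎

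### 3.4 Cumulants from random pinnings

*Proof of Lemma 3.5.* For $W\subseteq I$, a feasible pinning $\tau$ and a pattern $\xi$, define the formal series
$$Z_W^\tau=\mathbb E_{\mu^\tau}\prod_{a\in W}e^{t_a\phi_a},\qquad P_W^\tau(\xi)=\frac{\mu^\tau(\xi)\,Z_W^{\tau\cup\xi}}{Z_W^\tau}.$$
The latter is zero if $\tau\cup\xi$ is inconsistent or infeasible. We construct a monomial sampler of size at most $2$ for every $P_W^\tau(\xi)$, by induction on $|W|$. For $W=\varnothing$, run the pattern sampler and return the indicator that it outputs $\xi$.

*Expansion over pinnings.* For a pattern $\xi'$ at $v_a$, let $u_{a,\xi'}=e^{t_a\phi_a(\xi')}-1$. Then
$$e^{t_a\phi_a}=1+\sum_{\xi'}u_{a,\xi'}\,\mathbf 1\{X\text{ agrees with }\xi'\}.$$
A *marking* $M$ assigns to each $a\in W$ either the empty mark $\varnothing$ or a pattern at $v_a$. We also view $M$ as a pinning. Put $u_{a,\varnothing}=1$ and
$$\pi(M)=\frac{\mu^\tau(M)\prod_{a\in W}u_{a,M_a}}{Z_W^\tau}.$$
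Expanding the product over $W$ gives
$$P_W^\tau(\xi)=\sum_{M:\ \tau\cup M\text{ feasible}}\pi(M)\,\mu^{\tau\cup M}(\xi).\tag{8}$$

The total $\pi$-weight of the markings that extend a partial marking $M_J$ is
$$\mu^\tau(M_J)\,\frac{Z_{W\setminus J}^{\tau\cup M_J}}{Z_W^\tau}\prod_{a\in J}u_{a,M_a}.$$
If $\tau\cup M_J$ is feasible, this expression telescopes along any ordering of $J$. The factor for $a$ is
$$\frac{u_{a,M_a}\,P_{W'}^{\tau'}(M_a)}{1+\sum_{\xi'}u_{a,\xi'}\,P_{W'}^{\tau'}(\xi')}.\tag{9}$$
Here $\tau'$ is $\tau$ together with the earlier marks, $W'$ is $W$ without $a$ and the earlier indices, and $P_{W'}^{\tau'}(\varnothing)=1$.

*The sampler.* Let $\zeta=c/L$ for a small constant $c$, and let $Q=O(1)$ bound the number of patterns at a vertex. Propose the marks independently. Each is empty with probability $1-\zeta$, and otherwise is a uniform pattern.

Run the pattern sampler with pinning $\tau\cup M$. When it asks for the pin at a vertex $u$, reveal the marks of all $a\in W$ with $u\in U_{v_a}$. Return zero if the revealed marks and $\tau$ are inconsistent or infeasible, or if the output differs from $\xi$. Otherwise, for each revealed mark, independently sample the factor (9) and divide by the proposal probability of that mark. Return the product.

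Fix the coins of the pattern sampler. The run is then a decision tree on $M$. It halts almost surely, since a run that is never aborted coincides with the run on some feasible marking. The leaves partition the markings, and aborted leaves have $\pi$-weight zero. Each leaf with output $\xi$ contributes its $\pi$-weight in expectation. Averaging over the coins gives (8), so the sampler is unbiased.

*Length of the run.* The proposed marking may be infeasible, so the tail bound needs a short argument. Let $\mathcal E$ be the event that $\tau\cup M$ is feasible. Conditioned on $\mathcal E$, the pinning is feasible and independent of the coins, and the geometric tail applies.

If $\tau\cup M_J$ is feasible, then
$$\Pr[\mathcal E\mid M_J]\ge(1-\zeta)^{O(|J|)}\Pr[\mathcal E].$$
Indeed, two independent conditions suffice for $\mathcal E$. The first is that the $O(|J|)$ other indices within distance three of $J$ have empty marks. The second is that the remaining marks are feasible with $\tau$, which has probability at least $\Pr[\mathcal E]$.

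Bayes' rule gives $\Pr[M_J]\le(1-\zeta)^{-O(|J|)}\Pr[M_J\mid\mathcal E]$. The first $j$ steps reveal $O(j)$ marks. Summing over the transcripts that are still running, the number $T$ of steps satisfies
$$\Pr[T>j]\le(1-\zeta)^{-O(j)}\,O(e^{-\Omega(j)})=O(e^{-\Omega(j)}).\tag{10}$$

*Size.* To sample $u_{a,\xi'}$ at radius $r_0$, choose the power $j\ge1$ with probability $2^{-j}$. This has size $O(r_0)$ and expected degree $2$. Take $r_0=c'\zeta$ for a sufficiently small constant $c'$. By induction, each product $u_{a,\xi'}P_{W'}^{\tau'}(\xi')$, and also their sum over $\xi'$, has a sampler of size at most $\zeta/Q$.

Expand the denominator of (9) using $\mathrm{Geo}(\zeta)$. After division by its proposal probability, each factor has size at most $(1-\zeta)^{-2}$, whether or not the mark is empty. These factors are independent given the run. By (10), if $c=\zeta L$ is small enough, the returned weight satisfies
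$$\mathbb E|w|^L\le\mathbb E\big[(1-\zeta)^{-O(LT)}\big]=O(1)\le2^L.$$
This completes the induction.

*Cost.* Each revealed mark causes $O(\zeta)$ recursive calls in expectation, and $\mathbb ET=O(1)$. The recursion is therefore subcritical, with expected total time $O(1)$. Every sample of some $u_{a,\xi'}$ accompanies a recursive call, so the expected total degree is $O(\zeta)\le1$. We store $\tau$ and $I\setminus W$ in dictionaries.

Finally,
$$\partial\psi/\partial t_a=\sum_\xi\phi_a(\xi)\,P_I^\varnothing(\xi)$$
has a sampler of size $O(1)$. Its antiderivative in $t_a$ that vanishes at $t_a=0$ is $\psi^a$. To sample it, multiply the weight by $r_0/(k_a+1)$ and increase $k_a$ by one. The resulting size is $O(r_0)\le1$, and the expected degree is at most $2$. ∎

## 4 Applications

Call spin $0$ *safe* if it is compatible with every spin on every edge. This holds for the hardcore model and for all soft-constraint systems.

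**Proposition 4.1.** *If spin $0$ is safe, then the statistics $\mathbf 1\{X_v=c\}$, for $c\ne0$, have toggles. There is also a family with toggles such that every vertex or edge count is determined by $N$ and $O(1)$ of its sums.*

*Proof.* For the first family, set all neighbors of $v$ to $0$ and switch $v$ from $0$ to $c$.

For the second, orient each edge by comparing vertex names. For each arc $v\to u$ and compatible nonzero spins $c,c'$, attach to $v$ the statistic $\mathbf 1\{X_v=c,\ X_u=c'\}$. Its toggle sets $u$ to $c'$ and the other neighbors of $v$ to $0$, and switches $v$ from $0$ to $c$.

For each $c\ne0$, also attach to $v$ the statistic
$$\mathbf 1\{X_v=c\}\cdot\big(1-\#\{u:v\to u,\ X_u\ne0\}\big).$$
Its toggle sets all neighbors to $0$ and switches $v$ from $0$ to $c$. Each of these toggles changes only its own statistic.

Adding the arc statistics with $X_v=c$ to the last statistic recovers $\mathbf 1\{X_v=c\}$. The counts involving spin $0$ follow by subtraction. ∎

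A two-spin system with parameters $(\beta,\gamma,\lambda)$ has $A(0,0)=\gamma>0$, $A(1,1)=\beta\ge0$, $A(0,1)=1$, and vertex weights $(1,\lambda)$ with $\lambda>0$. Suppose $\beta\le\gamma$ and $\beta\gamma<1$. The system is *up-to-$\Delta$ unique* if, for every $1\le d<\Delta$, the map $x\mapsto\lambda\big(\frac{\beta x+1}{x+\gamma}\big)^d$ has derivative of absolute value less than one at its positive fixed point. This includes the hardcore model with $\lambda<\lambda_c(\Delta)$.

**Lemma 4.2** (after [DT26]). *Fix $\Delta\ge3$ and $(\beta,\gamma,\lambda)$. Suppose that the system is up-to-$\Delta$ unique, or that $\beta=\gamma\in\big(\frac{\Delta-2}\Delta,\frac\Delta{\Delta-2}\big)$. Then it has a perfect marginal sampler with a geometric tail.*

The proof is in Appendix A. We can now deduce Theorems 1.1 and 1.2.

**Corollary 4.3.** *For the systems in Lemma 4.2, all vertex and edge counts of $N$ independent samples can be sampled within total variation distance $\varepsilon$ in expected time $\widetilde O(nN^{1-\delta})$. If $\beta=\gamma$ and $\lambda=1$, the vertex counts alone take expected time $\widetilde O(n)$.*

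*Proof.* Apply Theorem 3.1 to the second family of Proposition 4.1 and query every index. For the last claim, use the first family, whose means all equal $1/2$ by symmetry. ∎

## A Missing proofs

*Proof of Lemma 4.2.* The case $\beta\gamma=1$ has independent spins, so exclude it. By [Wei06], the desired conditional marginal equals the root marginal on the self-avoiding walk tree with suitable pins. This finite tree can be explored locally.

Call a node *forced* if it is pinned, or if $\beta=0$ and it has a child pinned to $1$. Call the other nodes *free*. We may assume that the root is free. Let $R_w$ be the odds of spin $1$ at a free node $w$ in its own subtree. These odds lie in a fixed compact subset of $(0,\infty)$ and satisfy
$$R_w\prod_i(R_i+\gamma)=\lambda_w\prod_i(\beta R_i+1).\tag{11}$$
The products range over the free children, and $\lambda_w$ absorbs the forced ones.

Put $\chi(x)=\frac{|1-\beta\gamma|\,x}{(\beta x+1)(x+\gamma)}$, so that $|\partial\log R_w/\partial\log R_i|=\chi(R_i)$. We use two known facts.

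1. There is a constant $\delta_0>0$ such that $\sum_i\sqrt{\chi(R_w)\chi(R_i)}\le1-\delta_0$ at every free node other than the root.
2. For any $\eta>0$, the $O(\log(1/\eta))$ levels below $w$ determine $R_w$ up to error $\eta$.

Under up-to-$\Delta$ uniqueness, these are the contraction and correlation decay bounds of [LLY13]. In the Ising case, both follow from $\chi\le\frac{|\beta-1|}{\beta+1}<\frac1{\Delta-1}$.

Fix a small constant $\rho$. Using constant depth, define approximations $\widetilde R_w$ of the odds, and $\tilde p$ of the root marginal $p$, with error at most $\rho^2$. Define variables $z$ at the free nodes by
$$R_w=\widetilde R_w\left(1+\frac{\rho z_w}{\sqrt{\chi(\widetilde R_w)}}\right)\quad(w\ne\mathrm{root}),\qquad p=\tilde p+\sqrt\rho\,z_{\mathrm{root}}.$$
Their true values are $O(\rho)$.

Substitute into (11) and isolate the term linear in $z_w$. This gives an equation $z_w=F_w(z)$, where $F_w$ is multilinear in $z_w$ and the variables of its children. By fact 1, its linear coefficients have absolute sum at most $1-\delta_0+O(\rho^2)$. All its other coefficients are $O(\rho)$.

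At the root, use instead the equation
$$p\prod_i(R_i+\gamma)=(1-p)\,\lambda_{\mathrm{root}}\prod_i(\beta R_i+1).$$
It gives a multilinear $F_{\mathrm{root}}$ whose coefficients are all $O(\sqrt\rho)$. For small $\rho$, every $F_w$ therefore satisfies
$$\sum_{\text{monomials}}|\text{coefficient}|\cdot\max\{1,\text{degree}\}\le1-\delta_0/2.\tag{12}$$

Define a random value $Z_w\in\{-1,0,1\}$ as follows. Choose each monomial of $F_w$ with probability equal to the absolute value of its coefficient, and return zero with the remaining probability. If a monomial is chosen, return its sign times the product of independent recursive samples of its variables.

By (12), this branching process has mean offspring at most $1-\delta_0/2$. The number of offspring is at most $\Delta+1$, so the total size has a geometric tail. Each call examines $O(1)$ nodes of the tree.

The means $\mathbb EZ_w$ solve $z=F(z)$. By (12), $F$ is a contraction of the cube $\|z\|_\infty\le1$, so these means are the true values of $z$. Output spin $1$ with probability $\tilde p+\sqrt\rho\,Z_{\mathrm{root}}$. This number lies in $[0,1]$ for small $\rho$, and its mean is $p$. ∎
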